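# Sharp Thresholds for Nearest Neighbour Filtering in Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbour filtering makes Sparse Subspace Clustering scalable by letting each sample be represented only by its $k$ nearest neighbours. Existing guarantees that these neighbours come from the correct subspace require the affinity between subspaces to vanish as the dataset grows, unless the subspaces are disjoint and of fixed dimension. We determine the sharp threshold, with and without Gaussian noise, both for a given sample and for all samples at once. For a given sample, the principal angles matter only through the affinity $\mathcal A$, and without noise any fixed $\mathcal A<1$ suffices for balanced clusters and small $k$. For all samples, the threshold is the value of a log-determinant program in the principal angles. In the balanced subexponential case with small $k$, it reduces to $2\mathcal A^2+\nu=1$, where $\nu$ is an explicit noise parameter. With exponentially many samples the affinity no longer determines the outcome, and additional data can make the filter fail.

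## 1. Introduction

Many high dimensional datasets lie close to a union of low dimensional subspaces. Subspace clustering asks which samples belong to which subspace. The most popular methods first link each sample to a few others and then partition the resulting graph, so their analysis begins by asking whether these links are correct.

We work in the standard semi-random model. Fix subspaces $\mathcal S_1,\dots,\mathcal S_p\subset\mathbb R^D$, with $p\ge2$, dimensions $d_\ell\ge2$ and orthonormal bases $\mathbf U_\ell$. Subspace $\mathcal S_\ell$ contributes $N_\ell$ samples of the form

$$\mathbf y=\mathbf U_\ell\mathbf a+\sigma\mathbf e, \tag{1}$$

where $\mathbf a$ is uniform on the unit sphere of $\mathbb R^{d_\ell}$, $\mathbf e\sim\mathcal N(0,\mathbf I_D)$, and all these vectors are independent. Let $N=\sum_\ell N_\ell$. The singular values of $\mathbf\Sigma_{\ell m}=\mathbf U_\ell^\top\mathbf U_m$ are the cosines of the principal angles between $\mathcal S_\ell$ and $\mathcal S_m$. The affinity of the two subspaces is

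$$\mathcal A_{\ell m}=\|\mathbf\Sigma_{\ell m}\|_F\big/\sqrt{\min(d_\ell,d_m)}\in[0,1].$$

Sparse Subspace Clustering (SSC) [2] regresses each sample on all the others. Tierney, Guo and Gao [1] proposed kSSC, which instead solves

$$\min_{\mathbf z}\ \lambda\|\mathbf z\|_1+\frac12\Big\|\mathbf y_i-\sum_{j\in\Omega_i}z_j\mathbf y_j\Big\|^2, \tag{2}$$

where $\Omega_i$ indexes the $k$ nearest neighbours (kNN) of $\mathbf y_i$. As in their analysis, $\Omega_i$ consists of the $k$ indices $j\ne i$ with the largest *score* $\mathbf y_i^\top\mathbf y_j$. Everything below also holds for the score $|\mathbf y_i^\top\mathbf y_j|$ of Thresholding-based Subspace Clustering (TSC) [3].

A neighbour is *false* if it comes from another subspace, and a sample is *clean* if it has no false neighbour. For a clean sample, (2) makes no false connection for any $\lambda$. The main theorem of [1] is a sufficient condition for a given sample to be clean. It leaves three questions open:

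- whether the affinity must really tend to zero as $N$ grows;
- how much noise the filter tolerates;
- what is needed for all samples to be clean at once.

**Our Contributions:** We answer these questions with matching sufficient and necessary conditions that include the leading constant. They allow arbitrary principal angles, unequal dimensions and unequal cluster sizes. We also give an explicit finite sample guarantee that attains the threshold in the limit. Section 2 reviews earlier guarantees. Section 3 states the theorems, Section 4 evaluates them in closed form, and Section 5 concludes. The proofs of the theorems are in Appendices A to D.

## 2. Background and Related Work

Soltanolkotabi and Candès [4] introduced the semi-random model. For $n$ samples on each $d$-dimensional subspace, they showed that SSC makes no false connections up to an affinity of order $\sqrt{\log(n/d)}/\log N$. Noisy data were treated in [5].

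For the kNN rule itself, the strongest result we know is due to Heckel and Bölcskei [3]. Take equal dimensions $d$ and put

$$\nu=2d\sigma^2+dD\sigma^4.$$

They prove that all samples are clean with high probability if $k\le\min_\ell N_\ell/6$, $D\ge6\log N$, and $\max\mathcal A_{\ell m}+\sqrt{\nu/\log N}$ is below a constant multiple of $1/\log N$. Both the affinity and $\nu$ must therefore be $O(1/\log N)$. They also treat dense noise free sampling of disjoint subspaces of fixed dimension.

The theorem of [1] concerns one sample. It requires an affinity $O((t\log N_\ell+t^2)^{-1/2})$, and its failure bound contains the term $2e^{-t}$. Neither guarantee comes with a matching converse.

Other algorithms have guarantees of a different kind. Park, Caramanis and Sanghavi [6] weaken the logarithmic factor with a greedy neighbour rule. Li and Gu [7] obtain a vanishing error rate for two subspaces at affinity close to one, using a graph with many false edges. Wang, Liu, So and Balzano [8] prove exact noise free recovery by K-subspaces at constant affinity, at most $1/2$. Liu, Wang and Balzano [9] bound the error of its global minimisers under noise. None of these results determines when the nearest neighbours are correct.

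Our proofs borrow from two other areas. Cai and Jiang [10] and Cai, Fan and Jiang [11] found the extreme inner products of random points on a single sphere, and our equal angle example is the two-sample analogue of their first order result. Log-determinant formulas similar to ours arise for spherical integrals [12]. Our converse adapts the mutual covering argument of El Gamal and van der Meulen [13], with pairs weighted by a likelihood ratio as in Liu, Yassaee and Verdú [14].

## 3. Thresholds for Nearest Neighbour Filtering

A sample is clean if its $k$th largest true score exceeds its largest false score, and it is not clean if the reverse strict inequality holds. We identify deterministic quantities that govern these scores.

### 3.1 True and false scores

Write $d=\min_\ell d_\ell$, $L=\log N$, $L_\ell=\log N_\ell$ and $K_\ell=\log(N_\ell/k)$. For $r\ge2$ and $\rho,s,x\ge0$ define

$$\varphi_r(u)=\sqrt{1-e^{-2u/(r-1)}},\qquad M_r(\rho,s,x)=\max_{0\le u\le x}\Big\{\rho\,\varphi_r(u)+s\sqrt{2(x-u)}\Big\}. \tag{3}$$

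The model enters through

$$\rho_{\ell m}^2=\frac{\|\mathbf\Sigma_{\ell m}\|_F^2}{d_\ell}+d_m\sigma^2,\qquad s_0^2=\sigma^2+D\sigma^4,\qquad\tau^2=2\sigma^2+D\sigma^4. \tag{4}$$

For a typical sample from $\mathcal S_\ell$, the $k$th largest true score and the largest score against $\mathcal S_m$ will be close to

$$Q_\ell=M_{d_\ell}(\rho_{\ell\ell},s_0,K_\ell)\qquad\text{and}\qquad R_{\ell m}=M_{d_m}(\rho_{\ell m},s_0,L_m). \tag{5}$$

The largest false score in the whole dataset comes from an atypical pair. For a positive definite matrix $\mathbf C$, let

$$H(\mathbf C)=\tfrac12\big(\operatorname{tr}(\mathbf C-\mathbf I)-\log\det\mathbf C\big).$$

This function is convex and nonnegative, and $H(\mathbf I)=0$. For $t\ge0$, let $T_{\ell m}(t)$ be the value of the convex program

$$
\begin{aligned}
\max\quad&\frac{\operatorname{tr}(\mathbf\Sigma_{\ell m}^\top\mathbf W)}{\sqrt{d_\ell d_m}}+\tau\sqrt{2v}
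\qquad\text{over }\ \mathbf C=\begin{pmatrix}\mathbf C_1&\mathbf W\\ \mathbf W^\top&\mathbf C_2\end{pmatrix}\succ0,\ \ v\ge0,\\
\text{s.t.}\quad&\operatorname{tr}\mathbf C_1=d_\ell,\qquad\operatorname{tr}\mathbf C_2=d_m,\\
&H(\mathbf C_1)\le L_\ell+t,\qquad H(\mathbf C_2)\le L_m+t,\qquad H(\mathbf C)+v\le L_\ell+L_m+t,
\end{aligned}\tag{6}
$$

where $\mathbf W$ is $d_\ell\times d_m$. The feasible set is compact and contains $(\mathbf I,0)$. We write $T_{\ell m}=T_{\ell m}(0)$.

Informally, $\mathbf C$ describes how the coefficient vectors of a pair deviate from typical behaviour, and $v$ is the cost of aligning their noise. The three inequalities say that the first sample, the second sample and the pair are each likely enough to occur.

### 3.2 Main theorems

We consider sequences of models with $N\to\infty$ such that, for some fixed $c>0$,

$$d\to\infty,\qquad\max_\ell d_\ell=O(d),\qquad\min_\ell K_\ell\ge cL. \tag{7}$$

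No relation between $N$ and $d$ is imposed by (7). For statements about all samples we also assume

$$\sigma=0\quad\text{or}\quad L=o(D). \tag{8}$$

Throughout, $\epsilon\in(0,1)$ is fixed and "w.h.p." means with probability tending to one. The first theorem is the sharp form of the guarantee sought in [1].

**Theorem 3.1 (One sample).** *Assume (7) and $\log p=o(\min(L,d))$. Fix a sample from $\mathcal S_\ell$.*

*(a) If $\max_{m\ne\ell}R_{\ell m}\le(1-\epsilon)Q_\ell$, then w.h.p. it is clean.*

*(b) If $\max_{m\ne\ell}R_{\ell m}\ge(1+\epsilon)Q_\ell$, then w.h.p. it has a false neighbour.*

The second theorem is our main result.

**Theorem 3.2 (All samples).** *Assume (7), (8) and $\log p=o(L)$.*

*(a) If $T_{\ell m}\le(1-\epsilon)Q_\ell$ for all $\ell\ne m$, then w.h.p. all $N$ samples are clean.*

*(b) If $T_{\ell m}\ge(1+\epsilon)Q_\ell$ for some $\ell\ne m$, then w.h.p. some sample has a false neighbour.*

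When $N$ is subexponential in $d$, the restriction on $p$ can be removed. Define

$$V_{\ell m}=\frac{\|\mathbf\Sigma_{\ell m}\|_F^2}{d_\ell d_m}+\tau^2,\qquad h_{\ell m}=\frac{V_{\ell\ell}}{V_{\ell m}}K_\ell,\qquad\Psi(\beta)=\sum_{\ell\ne m}N_\ell N_m\,e^{-\beta h_{\ell m}},$$

with $h_{\ell m}=\infty$ if $V_{\ell m}=0$.

**Theorem 3.3 (Any number of subspaces).** *Assume (7) and $L=o(d)$.*

*(a) If $\Psi(1-\epsilon)\le1$, then w.h.p. all samples are clean.*

*(b) If $\Psi(1+\epsilon)\ge1$, then w.h.p. some sample has a false neighbour.*

Theorem 3.2(a) follows from a bound that needs neither (7) nor (8).

**Theorem 3.4 (Finite samples).** *Let $t>0$ and $b=1+\sqrt{2(L+t)}$. Suppose that numbers $x_\ell\ge0$ satisfy*

$$(N_\ell-1)e^{-x_\ell}\ge36(1+x_\ell)(k+L+t),$$

*and that for all $\ell\ne m$,*

$$\Big(1+\frac1d\Big)T_{\ell m}(t)+\sigma^2(2L+t)<M_{d_\ell}\big((\rho_{\ell\ell}-\sigma b)_+,\,(s_0-\sigma^2b)_+,\,x_\ell\big). \tag{9}$$

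*Then all samples are clean with probability at least $1-4p^2e^{-t}$.*

Theorems 3.2 and 3.3 also hold for Euclidean kNN applied to the normalised samples $\mathbf y_i/\|\mathbf y_i\|$. Under (8), w.h.p. all the norms equal $(1+o(1))\sqrt{1+D\sigma^2}$, whereas the proofs separate the relevant scores by a constant factor.

## 4. Evaluation of the Thresholds

In this section every subspace has dimension $d\to\infty$ and carries $n\to\infty$ samples, and $p=n^{o(1)}$. Let $\mathcal A$ be the largest affinity. For statements about one sample, this maximum is taken over pairs involving its own subspace.

### 4.1 Effect of affinity, noise and neighbourhood size

**Corollary 4.1.** *Let $\log n=o(d)$ and $k=n^{\kappa+o(1)}$ with $\kappa\in[0,1)$. Suppose that $(\mathcal A^2+\nu)/(1+\nu)\to\vartheta$.*

1. *The probability that a given sample is clean tends to $1$ if $\vartheta<1-\kappa$, and to $0$ if $\vartheta>1-\kappa$.*
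2. *The probability that all samples are clean tends to $1$ if $\vartheta<(1-\kappa)/2$, and to $0$ if $\vartheta>(1-\kappa)/2$.*

*Proof.* Here $dV_{\ell m}=\mathcal A_{\ell m}^2+\nu$ and $dV_{\ell\ell}=1+\nu$. By (A.5) below, $\max_mR_{\ell m}^2/Q_\ell^2\to\vartheta/(1-\kappa)$, so Theorem 3.1 gives the first claim. For the second, apply Theorem 3.3 and note that $\Psi$ is within a factor $p^2=n^{o(1)}$ of its largest term. ∎

For $k=n^{o(1)}$, the boundary for all samples to be clean is therefore

$$2\mathcal A^2+\nu=1.$$

Without noise the admissible affinity rises from the $O(1/\log N)$ of [3] to $1/\sqrt2$. For orthogonal subspaces the admissible $\nu$ rises from $O(1/\log N)$ to $1$. Neither constant can be improved. A given sample is clean w.h.p. for every fixed $\mathcal A<1$ and every bounded $\nu$.

The noisy theorem of [1] needs a separate comment. Take two orthogonal subspaces with $D=2d$, $k=d$, $\sigma^4=d^{-3/2}$, and $n$ a large constant multiple of $d^2$. The failure bound stated there can then be made to tend to zero. However $\kappa=1/2$ and $\nu\to\infty$, so a given sample has a false neighbour w.h.p. That statement thus cannot hold as written for the inner product ranking used in its proof. We use no result of [1].

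### 4.2 Effect of sampling density and subspace intersection

Now let $\sigma=0$ and $k=n^{o(1)}$. Then $R_{\ell m}/Q_\ell=\mathcal A_{\ell m}+o(1)$. Provided $\log p=o(d)$, a given sample is clean w.h.p. at every fixed affinity below one, whatever the sampling density. For all samples, the program (6) can be solved exactly.

**Proposition 4.2.** *Let $\sigma=0$, $d_\ell=d_m=d$ and $N_\ell=N_m=n\ge2$. If $\lambda_1\ge\dots\ge\lambda_d$ are the cosines of the principal angles, then*

$$T_{\ell m}=\inf_{z>\lambda_1}\Big\{z-n^{-2/d}\prod_{i=1}^d(z^2-\lambda_i^2)^{1/(2d)}\Big\}. \tag{10}$$

Suppose that $n^{-2/d}\to q\in(0,1)$, so that $Q_\ell\to\sqrt{1-q}$. Two arrangements behave very differently.

*Equal angles.* If all $\lambda_i=\mathcal A$, then $T_{\ell m}=\mathcal A\sqrt{1-q^2}+o(1)$. The threshold is

$$\mathcal A^2=\frac1{1+q},$$

which increases from $1/2$ to $1$ as the sampling becomes denser.

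*Intersecting subspaces.* Suppose that two subspaces intersect in at least $\alpha d$ dimensions, for a fixed $\alpha>0$. The product in (10) is then at most $z(1-z^{-2})^{\alpha/2}$. Choose $z_0>1$ with $(1-z_0^{-2})^{\alpha/2}=1/4$. Up to $o(1)$, the expression in (10) is at least $1-q/4$ for $z\le z_0$, and at least $z_0(1-q)$ for $z\ge z_0$. Hence for $q\le1-1/z_0$,

$$\liminf T_{\ell m}\ge1-q/4>\sqrt{1-q},$$

and false neighbours occur w.h.p.

Such subspaces can have affinity as small as $\sqrt\alpha+o(1)$, so the affinity alone does not determine the threshold. Moreover, two subspaces sharing a tenth of their basis vectors, and otherwise orthogonal, are filtered perfectly at every subexponential sample size but not at a sufficiently large exponential one.

## 5. Conclusion

We have located the point at which nearest neighbour filtering begins to admit samples from the wrong subspace. For $k$ polynomially smaller than the cluster sizes, the logarithmic losses in earlier guarantees are unnecessary. The affinity is the right parameter for one sample and for subexponential datasets, while larger datasets depend on the full set of principal angles.

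The thresholds are first order, and they do not decide cases where the relevant ratio tends to one. Such cases include noise free intersecting subspaces with $\log N/d\to\infty$. Like the theorem of [1], our results concern the filter. They do not address connectivity within clusters, or whether (2) discards a false neighbour once it has been admitted.

## References

1. S. Tierney, Y. Guo, J. Gao. Efficient sparse subspace clustering by nearest neighbour filtering. arXiv:1704.03958, 2017.
2. E. Elhamifar, R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2013.
3. R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015. See also arXiv:1305.3486.
4. M. Soltanolkotabi, E. J. Candès. A geometric analysis of subspace clustering with outliers. *Ann. Statist.*, 2012.
5. M. Soltanolkotabi, E. Elhamifar, E. J. Candès. Robust subspace clustering. *Ann. Statist.*, 2014.
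6. D. Park, C. Caramanis, S. Sanghavi. Greedy subspace clustering. *NeurIPS*, 2014.
7. G. Li, Y. Gu. Theory of spectral method for union of subspaces-based random geometry graph. arXiv:1907.10906.
8. P. Wang, H. Liu, A. M.-C. So, L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. *ICML*, 2022.
9. H. Liu, P. Wang, L. Balzano. A concentration inequality for the covariance matrix of an arbitrary subset of random vectors. arXiv:2606.24766, 2026.
10. T. Cai, T. Jiang. Phase transition in limiting distributions of coherence of high-dimensional random matrices. arXiv:1102.2926.
11. T. Cai, J. Fan, T. Jiang. Distributions of angles in random packing on spheres. *J. Mach. Learn. Res.*, 2013.
12. A. Guionnet, M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.*, 2005.
13. A. El Gamal, E. C. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inf. Theory*, 1981.
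14. J. Liu, M. H. Yassaee, S. Verdú. Sharp bounds for mutual covering. arXiv:1901.00179.
15. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
16. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Analysis of the Scores of One Sample

We use three standard facts [15, 16].

**(F1)** Let $X\ge0$ be a $b$-Lipschitz function of a standard Gaussian vector. The probability that $X$ exceeds $(EX^2)^{1/2}$ by more than $b(1+\sqrt{2x})$ is at most $e^{-x}$, and the same holds for the lower deviation. This combines Gaussian concentration with $\operatorname{Var}X\le b^2$. On the unit sphere of $\mathbb R^r$, a $1$-Lipschitz function is sub-Gaussian about its mean with scale $O(r^{-1/2})$.

**(F2)** If $\log Ee^{\theta X}\le\theta^2V/(2(1-b\theta))$ for $0<\theta<1/b$, then $P(X>\sqrt{2Vx}+bx)\le e^{-x}$.

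**(F3)** A binomial variable $X$ satisfies $P(X\le r)\le e^rEe^{-X}\le e^{r-EX/2}$.

Let $\mu_r=\sqrt2\,\Gamma(\frac{r+1}2)/\Gamma(\frac r2)$ be the mean norm of a standard Gaussian vector in $\mathbb R^r$. Since $\mu_r\le\sqrt r$ and $\mu_r\mu_{r+1}=r$,

$$r/(r+1)\le\mu_r^2/r\le1. \tag{A.1}$$

Conditionally on $\mathbf y_i$, its inner products with the other samples are independent. For a sample from $\mathcal S_m$, the inner product has the law of

$$\|\mathbf U_m^\top\mathbf y_i\|\,\xi+\sigma\|\mathbf y_i\|\,\gamma,$$

where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d_m}$ and $\gamma$ is an independent standard Gaussian. We first bound the tails of this law.

**Lemma A.1.** *Let $\xi$ be one coordinate of a uniform unit vector in $\mathbb R^r$, $r\ge2$, and let $M=M_r(\rho,s,x)$. Then*

$$P(|\rho\xi+s\gamma|>M)\le(1+x)e^{-x},\qquad P(\rho\xi+s\gamma\ge M)\ge\frac{e^{-x}}{18(1+x)}.$$

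*Proof.* The variable $1-\xi^2$ has law $\mathrm{Beta}(\frac{r-1}2,\frac12)$. Rescaling its defining integral gives $P(1-\xi^2\le y)\le y^{(r-1)/2}$ for $y\in[0,1]$. Thus $\varphi_r^{-1}(|\xi|)$ is stochastically dominated by a standard exponential variable, and so is $\gamma^2/2$. Their sum exceeds $x$ with probability at most $(1+x)e^{-x}$. If it does not exceed $x$, then $|\rho\xi+s\gamma|\le M$.

For the second bound put $b=\sqrt{r-1}$. The density of $\xi$ is $\mu_{r-1}(2\pi)^{-1/2}(1-y^2)^{(r-3)/2}$, and for $0\le y<1$,

$$-\frac{d}{dy}\,\frac{(1-y^2)^{(r-1)/2}}{1+by}\le b\,(1-y^2)^{(r-3)/2}.$$

Integrate from $\varphi_r(u)$ to $1$, and use $\mu_{r-1}\ge b/\sqrt2$ and $b\varphi_r(u)\le\sqrt{2u}$. This gives the first inequality below, and the same argument with $e^{-y^2/2}/(1+y)$ gives the second:

$$P(\xi\ge\varphi_r(u))\ge\frac{e^{-u}}{2\sqrt\pi\,(1+\sqrt{2u})},\qquad P(\gamma\ge\sqrt{2v})\ge\frac{e^{-v}}{\sqrt{2\pi}\,(1+\sqrt{2v})}.$$

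Multiply them, taking $u$ to be a maximiser in (3) and $v=x-u$. The claim follows from $(1+\sqrt{2u})(1+\sqrt{2v})\le2(1+x)$ and $4\sqrt2\,\pi<18$. ∎

The function $M_r$ is nondecreasing in each argument. Since $\varphi_r$ is concave and vanishes at zero,

$$
\begin{gathered}
M_r(\rho,s,\beta x)\le\beta M_r(\rho,s,x)\quad\text{for }\beta\ge1,\\
|M_r(\rho,s,x)-M_r(\rho',s',x)|\le|\rho-\rho'|\,\varphi_r(x)+|s-s'|\sqrt{2x}.
\end{gathered}\tag{A.2}
$$

Next we fix the scale on which errors are measured. Put

$$\chi=\min(1,\sqrt{L/d}),\qquad\Delta=\chi+\tau\sqrt L.$$

Under (7), $\varphi_{d_m}(x)\asymp\chi$ whenever $x\asymp L$. Also $\rho_{\ell\ell}\ge1$, $\rho_{\ell m}\le1+\sigma\sqrt{d_m}$, $s_0\asymp\tau$ and $\sigma\sqrt d\,\chi\le\tau\sqrt L$. Hence, uniformly in the indices,

$$Q_\ell\asymp\Delta,\qquad R_{\ell m}=O(\Delta). \tag{A.3}$$

We have $\sigma^2L\le\Delta\sqrt{L/D}$ and $(\sigma\sqrt L\chi)^2\le\sigma^2L\,\Delta$. Therefore (8) implies

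$$\sigma^2L+\sigma\sqrt L\,\chi=o(\Delta). \tag{A.4}$$

If $L=o(d)$, then $\varphi_{d_m}(u)=(1+o(1))\sqrt{2u/d_m}$ uniformly for $u\le L$. Maximising in (3), and using $\rho_{\ell m}^2/d_m+s_0^2=V_{\ell m}$, we get

$$Q_\ell=(1+o(1))\sqrt{2V_{\ell\ell}K_\ell},\qquad R_{\ell m}=(1+o(1))\sqrt{2V_{\ell m}L_m}. \tag{A.5}$$

**Lemma A.2.** *Assume (7), fix $\eta\in(0,1)$ and condition on sample $i$. Let $r\in\{1,k\}$ and*

$$M=M_{d_m}\big(\|\mathbf U_m^\top\mathbf y_i\|,\ \sigma\|\mathbf y_i\|,\ \log(N_m/r)\big).$$

*Consider the $r$th largest score of $\mathbf y_i$ against the samples $j\ne i$ from $\mathcal S_m$. For large $N$, it exceeds $(1+\eta)M$ with probability at most $N^{-c\eta/2}$, and it is below $(1-\eta)M$ with probability at most $\exp(-N^{c\eta/2})$.*

*Proof.* Let $x=\log(N_m/r)\in[cL,L]$. Apply Lemma A.1 at $(1\pm\eta)x$ and use (A.2). The number of scores above $(1+\eta)M$ has mean at most $r(1+2L)N^{-c\eta}$, so Markov's inequality gives the first claim. The number of scores at least $(1-\eta)M$ is binomial with mean at least $rN^{c\eta}/(36(1+L))$, so (F3) gives the second. ∎

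**Proof of Theorem 3.1.** Let $\mathbf y$ be the given sample. The variable $\|\mathbf U_m^\top\mathbf y\|$ has second moment $\rho_{\ell m}^2$, and it is $1$-Lipschitz in $\mathbf a$ and $\sigma$-Lipschitz in $\mathbf e$. It is therefore sub-Gaussian about $\rho_{\ell m}$ with scale $O(d^{-1/2}+\sigma)$.

Take $x=\log p+\sqrt{\min(L,d)}$, which is $o(\min(L,d))$. By a union bound, w.h.p. for every $m$,

$$\big|\|\mathbf U_m^\top\mathbf y\|-\rho_{\ell m}\big|=O\big(\sqrt x\,(d^{-1/2}+\sigma)\big),\qquad\big|\sigma\|\mathbf y\|-s_0\big|=O(\sigma^2\sqrt x).$$

By (A.2), replacing the random arguments in Lemma A.2 by $\rho_{\ell m}$ and $s_0$ changes $M$ by

$$O\big(\chi\sqrt{x/d}+\sigma\sqrt x+\sigma^2\sqrt{xL}\big)=o(\Delta),$$

where the last term is handled by $\sigma^2\le\tau/\sqrt D$ and $D\ge d$.

Now apply Lemma A.2 with $r=k$ for $m=\ell$ and with $r=1$ for every $m\ne\ell$. Since $pN^{-c\eta/2}\to0$ for each fixed $\eta$, the $k$th largest true score is $Q_\ell+o_P(\Delta)$ and the largest false score is $\max_{m\ne\ell}R_{\ell m}+o_P(\Delta)$. Both claims follow from (A.3). ∎

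We also need a version that is uniform over samples. For a sample $i$ from $\mathcal S_\ell$, put

$$\widehat Q_i=M_{d_\ell}\big(\|\mathbf U_\ell^\top\mathbf y_i\|,\ \sigma\|\mathbf y_i\|,\ K_\ell\big).$$

**Lemma A.3.** *Under (7) and (8), w.h.p. $\widehat Q_i=(1+o(1))Q_\ell$ for all samples simultaneously.*

*Proof.* Given $\mathbf a_i$, the variables $\|\mathbf U_\ell^\top\mathbf y_i\|$ and $\sigma\|\mathbf y_i\|$ have second moments $\rho_{\ell\ell}^2$ and $s_0^2$. Their Lipschitz constants in $\mathbf e_i$ are $\sigma$ and $\sigma^2$. Apply (F1) with $x=2L$ and a union bound. By (A.2) the resulting error is $O(\sigma\sqrt L\chi+\sigma^2L)$, which is $o(Q_\ell)$ by (A.3) and (A.4). ∎

## Appendix B. Bounding the Largest False Score

Fix $\ell\ne m$, write $\mathbf\Sigma=\mathbf\Sigma_{\ell m}$, and let $\Phi(\mathbf C,v)$ be the objective of (6). The tangent to $H$ at $\mathbf\Gamma\succ0$ is the affine function

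$$H_{\mathbf\Gamma}(\mathbf X)=\tfrac12\operatorname{tr}\big((\mathbf I-\mathbf\Gamma^{-1})\mathbf X\big)-\tfrac12\log\det\mathbf\Gamma.$$

The density of $\mathcal N(0,\mathbf\Gamma)$ with respect to $\mathcal N(0,\mathbf I)$ is $\exp H_{\mathbf\Gamma}(\mathbf g\mathbf g^\top)$. So for standard Gaussian $\mathbf g$,

$$E\exp H_{\mathbf\Gamma}(\mathbf g\mathbf g^\top)=1. \tag{B.1}$$

Our first lemma says that the constraints of (6) may be replaced by their tangents at an optimum.

**Lemma B.1.** *Let $t>0$ and let $(\mathbf C,v)$ solve (6). Let $\mathbf X$ be symmetric, with diagonal blocks $\mathbf X_1,\mathbf X_2$ of traces $d_\ell,d_m$, and let $u\ge0$. If*

$$H_{\mathbf C_1}(\mathbf X_1)\le L_\ell+t,\qquad H_{\mathbf C_2}(\mathbf X_2)\le L_m+t,\qquad H_{\mathbf C}(\mathbf X)+u\le L_\ell+L_m+t, \tag{B.2}$$

*then $\Phi(\mathbf X,u)\le T_{\ell m}(t)$.*

*Proof.* Suppose that $\Phi(\mathbf X,u)>T_{\ell m}(t)$. By convexity $H_{\mathbf\Gamma}(\mathbf I)\le H(\mathbf I)=0$, so $(\mathbf I,0)$ satisfies (B.2) strictly. After moving $(\mathbf X,u)$ slightly towards $(\mathbf I,0)$, we may assume that it also satisfies (B.2) strictly.

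Consider $(1-\delta)(\mathbf C,v)+\delta(\mathbf X,u)$. At this point each constraint function of (6) equals $1-\delta$ times its value at $(\mathbf C,v)$, plus $\delta$ times the corresponding left side of (B.2), plus $O(\delta^2)$. The point is therefore feasible for small $\delta>0$. By concavity of $\Phi$ its objective exceeds $T_{\ell m}(t)$, a contradiction. ∎

**Lemma B.2.** *Let $\mathbf u,\mathbf u'$ be unit vectors and let $\mathbf e,\mathbf e'$ be independent standard Gaussian vectors. Then $\zeta=\sigma(\mathbf u^\top\mathbf e'+\mathbf u'^\top\mathbf e)+\sigma^2\mathbf e^\top\mathbf e'$ satisfies*

$$P(\zeta>\tau\sqrt{2x}+\sigma^2x)\le e^{-x}\qquad(x\ge0).$$

*Proof.* We may assume $\sigma>0$. Pass to the independent vectors $(\mathbf e\pm\mathbf e')/\sqrt2$. For $0<\theta<\sigma^{-2}$, Gaussian integration gives

$$\log Ee^{\theta\zeta}=-\frac D2\log(1-\theta^2\sigma^4)+\frac{\theta^2\sigma^2\|\mathbf u'+\mathbf u\|^2}{4(1-\theta\sigma^2)}+\frac{\theta^2\sigma^2\|\mathbf u'-\mathbf u\|^2}{4(1+\theta\sigma^2)}\le\frac{\theta^2\tau^2}{2(1-\theta\sigma^2)}.$$

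Now apply (F2). ∎

**Lemma B.3.** *With probability at least $1-8e^{-t}$, all samples $\mathbf y$ from $\mathcal S_\ell$ and $\mathbf y'$ from $\mathcal S_m$ satisfy*

$$|\mathbf y^\top\mathbf y'|\le(1+1/d)\,T_{\ell m}(t)+\sigma^2(2L+t).$$

*Proof.* Let $(\mathbf C,v)$ solve (6), and let $\mathbf a,\mathbf a'$ be the coefficient vectors of a pair. Multiplying them by independent chi variables, with $d_\ell$ and $d_m$ degrees of freedom, and stacking them gives a standard Gaussian vector $\mathbf g$. Put

$$\mathbf X=E[\mathbf g\mathbf g^\top\mid\mathbf a,\mathbf a']=\begin{pmatrix}d_\ell\,\mathbf a\mathbf a^\top&\mu_{d_\ell}\mu_{d_m}\mathbf a\mathbf a'^\top\\ \mu_{d_\ell}\mu_{d_m}\mathbf a'\mathbf a^\top&d_m\,\mathbf a'\mathbf a'^\top\end{pmatrix}.$$

Its diagonal blocks have traces $d_\ell$ and $d_m$. By Jensen's inequality and (B.1), each of $\exp H_{\mathbf C_1}(\mathbf X_1)$, $\exp H_{\mathbf C_2}(\mathbf X_2)$ and $\exp H_{\mathbf C}(\mathbf X)$ has mean at most one.

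Write $\mathbf y^\top\mathbf y'=\mathbf a^\top\mathbf\Sigma\mathbf a'+\zeta$. Define $u\ge0$ by $\tau\sqrt{2u}+\sigma^2u=\zeta_+$, with $u=0$ if $\sigma=0$. Lemma B.2 gives $P(u>x\mid\mathbf a,\mathbf a')\le e^{-x}$ for every real $x$. Consequently

$$P(H_{\mathbf C}(\mathbf X)+u>x)\le Ee^{H_{\mathbf C}(\mathbf X)-x}\le e^{-x}.$$

The first inequality of (B.2) involves only $\mathbf a$, and the second involves only $\mathbf a'$. Take union bounds over the $N_\ell$ samples, the $N_m$ samples and the $N_\ell N_m$ pairs. With probability at least $1-4e^{-t}$, every pair then satisfies (B.2) and $u\le2L+t$. On this event Lemma B.1 gives

$$\omega\,\mathbf a^\top\mathbf\Sigma\mathbf a'+\tau\sqrt{2u}\le T_{\ell m}(t),\qquad\omega=\frac{\mu_{d_\ell}\mu_{d_m}}{\sqrt{d_\ell d_m}}.$$

By (A.1), $1\le1/\omega\le1+1/d$. Dividing by $\omega$ and adding $\sigma^2u$ bounds $\mathbf y^\top\mathbf y'$ as claimed. Negating all samples from $\mathcal S_m$ preserves their law and gives the bound for $-\mathbf y^\top\mathbf y'$. ∎

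**Proof of Theorem 3.4.** Apply (F1) as in Lemma A.3, now with $x=L+t$. Except with probability $2e^{-t}$, every sample $i$, from $\mathcal S_\ell$ say, satisfies

$$\|\mathbf U_\ell^\top\mathbf y_i\|\ge(\rho_{\ell\ell}-\sigma b)_+,\qquad\sigma\|\mathbf y_i\|\ge(s_0-\sigma^2b)_+.$$

Condition on a value of $\mathbf y_i$ with these properties. By Lemma A.1 and monotonicity of $M$, the number of its true scores that are at least the right side of (9) is binomial with mean at least $2(k+L+t)$. By (F3), this number is less than $k$ with probability at most $e^{-t}/N$.

By Lemma B.3, all false scores are at most the corresponding left side of (9), except with probability $4p(p-1)e^{-t}$. The total failure probability is at most $(4p(p-1)+3)e^{-t}\le4p^2e^{-t}$. ∎

**Proof of Theorem 3.2(a).** Take $t=2\log p+\sqrt L=o(L)$ and $x_\ell=(1-\epsilon/4)K_\ell$. Then $p^2e^{-t}\to0$, and the condition on $x_\ell$ in Theorem 3.4 holds for large $N$.

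Let $\theta=(1+t/(cL))^{-1}$. If $(\mathbf C,v)$ is feasible in (6) for $t$, then $\theta(\mathbf C,v)+(1-\theta)(\mathbf I,0)$ is feasible for $0$. By concavity of $\Phi$, it follows that $T_{\ell m}(t)\le T_{\ell m}/\theta=(1+o(1))T_{\ell m}$.

By (A.2) to (A.4), the left side of (9) is at most $(1-\epsilon+o(1))Q_\ell$ and the right side is at least $(1-\epsilon/4-o(1))Q_\ell$. So Theorem 3.4 applies. ∎

The following simple bound on (6) will be needed for the converse. Here and in Appendix D we write

$$\mathbf J=\begin{pmatrix}0&\mathbf\Sigma\\ \mathbf\Sigma^\top&0\end{pmatrix}.$$

**Lemma B.4.** $T_{\ell m}\le\sqrt{2V_{\ell m}(L_\ell+L_m)}+2L/d.$

*Proof.* For $0<\theta<1$, take $\mathbf\Gamma=(\mathbf I-\theta\mathbf J)^{-1}$. With $\lambda_i\le1$ the singular values of $\mathbf\Sigma$,

$$H(\mathbf C)\ge H_{\mathbf\Gamma}(\mathbf C)=\theta\operatorname{tr}(\mathbf\Sigma^\top\mathbf W)+\frac12\sum_i\log(1-\theta^2\lambda_i^2)\ge\theta\operatorname{tr}(\mathbf\Sigma^\top\mathbf W)-\frac{\theta^2\|\mathbf\Sigma\|_F^2}{2(1-\theta)}.$$

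Optimising over $\theta$ gives $\operatorname{tr}(\mathbf\Sigma^\top\mathbf W)\le\|\mathbf\Sigma\|_F\sqrt{2H(\mathbf C)}+H(\mathbf C)$. The claim follows from $H(\mathbf C)+v\le L_\ell+L_m$ and the Cauchy–Schwarz inequality. ∎

## Appendix C. Analysis of False Discoveries by kNN

Write $\mathbf a_i=\mathbf g_i/\|\mathbf g_i\|$ with $\mathbf g_i$ standard Gaussian. Sample $i$ is then a function of the standard Gaussian vector $\mathbf w_i=(\mathbf g_i,\mathbf e_i)$. We construct a Gaussian law under which a pair has a large score, and show that the dataset contains a pair that is typical for this law.

**Lemma C.1.** *Let $f$ be the density of $\mathcal N(\boldsymbol\mu,\mathbf\Gamma)$ with respect to $\mathcal N(0,\mathbf I)$. Under $\mathcal N(\boldsymbol\mu,\mathbf\Gamma)$, the mean of $\log f$ is the relative entropy $\mathrm{KL}=\|\boldsymbol\mu\|^2/2+H(\mathbf\Gamma)$, and its variance is at most $2\max(1,\|\mathbf\Gamma\|)\,\mathrm{KL}$.*

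*Proof.* At the point $\boldsymbol\mu+\mathbf\Gamma^{1/2}\mathbf z$ we have

$$2\log f=\|\boldsymbol\mu\|^2+2\boldsymbol\mu^\top\mathbf\Gamma^{1/2}\mathbf z+\mathbf z^\top(\mathbf\Gamma-\mathbf I)\mathbf z-\log\det\mathbf\Gamma.$$

For standard Gaussian $\mathbf z$ this gives the stated mean, and the variance $\boldsymbol\mu^\top\mathbf\Gamma\boldsymbol\mu+\frac12\|\mathbf\Gamma-\mathbf I\|_F^2$. Apply $(x-1)^2\le2\max(1,x)(x-1-\log x)$ to the eigenvalues of $\mathbf\Gamma$. ∎

A large false score does not by itself give a false neighbour, since the sample involved might also have unusually large true scores. The next lemma deals with this.

**Lemma C.2.** *Assume (7) and (8), and fix $\delta\in(0,1)$. Let $Z=\sum F_{ij}$ be a sum over ordered pairs of samples from different subspaces, where $F_{ij}\ge0$ depends only on $(\mathbf w_i,\mathbf w_j)$. Suppose that*

1. *$Z/EZ\to1$ in probability;*
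2. *w.h.p. every pair with $F_{ij}>0$ has $\mathbf y_i^\top\mathbf y_j\ge(1+\delta)Q_\ell$, where $\mathcal S_\ell$ is the subspace of sample $i$.*

*Then w.h.p. some sample has a false neighbour.*

*Proof.* Call $i$ exceptional if its $k$th largest true score exceeds $(1+\delta/2)\widehat Q_i$. Sample $j$ plays no part in this event. By Lemma A.2, its probability given $(\mathbf w_i,\mathbf w_j)$ is at most $N^{-c\delta/4}$.

The terms of $Z$ with exceptional $i$ thus have total mean $o(EZ)$. By Markov's inequality and the first hypothesis, w.h.p. $F_{ij}>0$ for some pair in which $i$ is not exceptional. By Lemma A.3 and the second hypothesis, the score of this pair exceeds the $k$th largest true score of $i$. ∎

**Proof of Theorem 3.3.** Since $D\ge d$, condition (8) holds. Also $V_{\ell m}\le V_{\ell\ell}\asymp\Delta^2/L$, so $h_{\ell m}\ge cL$. Put

$$\mathbf G_\ell=[\,\mathbf U_\ell/\sqrt{d_\ell},\ \sigma\mathbf I_D\,],\qquad\mathbf B=\mathbf B_{\ell m}=\mathbf G_\ell^\top\mathbf G_m.$$

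Then

$$\|\mathbf B\|_F^2=V_{\ell m},\qquad L\|\mathbf B\|\le L/d+\sigma^2L=o(\Delta). \tag{C.1}$$

If $b_r$ are the singular values of $\mathbf B$, then $\log E\exp(\theta\mathbf w_i^\top\mathbf B\mathbf w_j)=-\frac12\sum_r\log(1-\theta^2b_r^2)$. So (F2) gives

$$P\big(|\mathbf w_i^\top\mathbf B\mathbf w_j|>\|\mathbf B\|_F\sqrt{2x}+\|\mathbf B\|x\big)\le2e^{-x}. \tag{C.2}$$

Apply the same bound with $x=3L$ to each of the four blocks of $\mathbf B$. W.h.p. the four corresponding terms of $\mathbf w_i^\top\mathbf B\mathbf w_j$ are $O(\Delta)$ for all pairs. By (F1), w.h.p. all $\|\mathbf g_i\|$ are within a factor $1+o(1)$ of the square root of their dimension. Normalising the $\mathbf g_i$ therefore changes each term by $o(\Delta)$. Thus w.h.p., uniformly over pairs,

$$\mathbf y_i^\top\mathbf y_j=\mathbf w_i^\top\mathbf B\mathbf w_j+o(\Delta). \tag{C.3}$$

*Part (a).* Use (C.2) with $x=\min\{(1-\epsilon/2)h_{\ell m},3L\}$. Summed over all pairs, the failure probability is at most $2N^{-c\epsilon/2}\Psi(1-\epsilon)+2/N\to0$. By (A.5), (C.1) and (C.3), w.h.p. every false score of a sample from $\mathcal S_\ell$ is at most

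$$\big(\sqrt{1-\epsilon/2}+o(1)\big)Q_\ell.$$

By Lemmas A.2 and A.3 and a union bound, w.h.p. every sample has $k$ true scores of at least $(1-\epsilon/8)Q_\ell$. So all samples are clean.

*Part (b).* The terms of $\Psi(1+\epsilon)$ with $h_{\ell m}>3L$ sum to at most $1/N$, and we discard them. Whenever both $(\ell,m)$ and $(m,\ell)$ remain, we keep only one with the larger term. The remaining set $\mathcal P$ contributes at least $1/3$, so

$$S:=\sum_{(\ell,m)\in\mathcal P}N_\ell N_m\,e^{-(1+\epsilon/2)h_{\ell m}}\ge N^{c\epsilon/2}/3\to\infty.$$

For $(\ell,m)\in\mathcal P$ we have $h_{\ell m}\asymp L$ and $V_{\ell m}\asymp\Delta^2/L$. Put $\theta=\sqrt{2(1+\epsilon/4)h_{\ell m}/V_{\ell m}}$. Then $\theta=O(L/\Delta)$, so $\theta\|\mathbf B\|\to0$ by (C.1).

Let $\Pi$ be the centred Gaussian law of $(\mathbf w,\mathbf w')$ with standard marginals and cross covariance $\theta\mathbf B$. Let $f$ be its density with respect to the standard law. Its relative entropy is

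$$-\tfrac12\sum_r\log(1-\theta^2b_r^2)=(1+\epsilon/4+o(1))\,h_{\ell m}.$$

Under $\Pi$, the variable $\mathbf w^\top\mathbf B\mathbf w'$ has mean $\theta V_{\ell m}=(\sqrt{1+\epsilon/4}+o(1))Q_\ell$ and variance at most $2V_{\ell m}=o(\Delta^2)$. By Lemma C.1 and Chebyshev's inequality, the event

$$\mathcal E=\big\{\log f\le(1+\epsilon/2)h_{\ell m},\ \ \mathbf w^\top\mathbf B\mathbf w'\ge(1+\epsilon/10)Q_\ell\big\}$$

has $\Pi(\mathcal E)\to1$, uniformly over $\mathcal P$.

For $i$ from $\mathcal S_\ell$ and $j$ from $\mathcal S_m$ with $(\ell,m)\in\mathcal P$, put

$$F_{ij}=e^{-(1+\epsilon/2)h_{\ell m}}\,(f1_{\mathcal E})(\mathbf w_i,\mathbf w_j)\in[0,1].$$

Then $EZ=(1-o(1))S$. Two distinct pairs share at most one sample. Since the marginals of $\Pi$ are standard, the product of their two densities has mean one. The diagonal terms satisfy $F_{ij}^2\le F_{ij}$, and so $EZ^2\le S^2+S$. Hence $Z/EZ\to1$ in probability. By (C.3), Lemma C.2 applies with $\delta=\epsilon/20$. ∎

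**Proof of Theorem 3.2(b).** Choose $\ell\ne m$ with $T_{\ell m}\ge(1+\epsilon)Q_\ell$. Every subsequence has a further subsequence along which $L=o(d)$ or $d=O(L)$, so it is enough to treat these two cases.

If $L=o(d)$, then $L/d=o(\Delta)$. Lemma B.4 and (A.5) give $L_\ell+L_m\ge(1+\epsilon)h_{\ell m}$ for large $N$. Thus $\Psi(1+\epsilon)\ge1$ and Theorem 3.3(b) applies.

From now on let $d=O(L)$. Then $\chi\asymp1$, so $\Delta$ is bounded below, and (A.4) gives $\sigma\sqrt L=o(\Delta)$.

*Step 1: a block diagonal near-optimum.* Choose the bases so that $\mathbf\Sigma$ is rectangular diagonal with nonnegative entries. This pairs the first $\min(d_\ell,d_m)$ coordinates of the two subspaces. The program (6) is invariant under changing the sign of both coordinates in a pair, and under changing the sign of an unpaired coordinate. Averaging over these symmetries gives an optimum $(\mathbf C,v)$ in which $\mathbf C$ has one $2\times2$ block for each pair, one $1\times1$ block for each unpaired coordinate, and zeros elsewhere.

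Fix $\eta>0$ with $(1-\eta)(1+\epsilon)>1+\epsilon/2$, and replace $(\mathbf C,v)$ by $(1-\eta)(\mathbf C,v)+\eta(\mathbf I,0)$. The three inequalities of (6), with $t=0$, now hold with their right sides multiplied by $1-\eta$. Also $\Phi(\mathbf C,v)\ge(1-\eta)T_{\ell m}$.

*Step 2: the law $\Pi$.* Quadratic forms need not concentrate under $\mathcal N(0,\mathbf C)$, because some blocks may be very large. We replace those blocks by shifts of the mean. Call a block *heavy* if its trace exceeds $\sqrt d$. Since $\operatorname{tr}\mathbf C=O(d)$, there are $O(\sqrt d)$ heavy blocks.

Define the law of $(\mathbf g,\mathbf g')$ independently across blocks:

- on a block that is not heavy, use the centred Gaussian with that block as its covariance;
- on a heavy block, use identity covariance, with the square roots of the diagonal entries of the block as the means.

Independently of this, let $\mathbf e,\mathbf e'$ be jointly Gaussian and centred, with standard marginals and cross covariance $\sqrt{2v/D}\,\mathbf I_D$. When $\sigma>0$ this is valid by (8), since $v\le2L$. When $\sigma=0$, take them independent instead. Let $\Pi$ be the resulting law of $(\mathbf w,\mathbf w')$. Let $f,f_1,f_2$ be the densities of $\Pi$ and of its two marginals with respect to the standard laws.

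*Step 3: the densities under $\Pi$.* A heavy block contributes half its trace to the relative entropy of $\Pi$. Its determinant is $O(d^2)$, so this exceeds its contribution to $H(\mathbf C)$ by at most $O(\log d)$. The same comparison holds for each of its coordinates in the marginals. The total excess is $O(\sqrt d\log d)=o(L)$.

When $\sigma>0$, the noise contributes $-\frac D2\log(1-2v/D)=v+o(L)$ to the joint relative entropy, and when $\sigma=0$ it contributes nothing. It never contributes to the marginals. The three relative entropies are therefore at most

$$(1-\eta)(L_\ell+L_m)+o(L),\qquad(1-\eta)L_\ell+o(L),\qquad(1-\eta)L_m+o(L).$$

The covariance of $\Pi$ has norm $O(\sqrt d)$. By Lemma C.1, the three log densities have variance $O(\sqrt d\,L)=o(L^2)$. Thus, with $\Pi$-probability tending to one,

$$f\le(N_\ell N_m)^{1-\eta/2},\qquad f_1\le N_\ell^{1-\eta/2},\qquad f_2\le N_m^{1-\eta/2}. \tag{C.4}$$

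*Step 4: the score under $\Pi$.* We have $E\|\mathbf g\|^2=d_\ell+O(\sqrt d)$ and $E\|\mathbf g'\|^2=d_m+O(\sqrt d)$. Moreover

$$E\,\mathbf g^\top\mathbf\Sigma\mathbf g'\ge\operatorname{tr}(\mathbf\Sigma^\top\mathbf W),$$

because the off-diagonal entry of a heavy block is at most the product of the two means.

For $\mathbf z\sim\mathcal N(\boldsymbol\mu,\mathbf\Gamma)$ and symmetric $\mathbf P$ with $\|\mathbf P\|\le1$,

$$\operatorname{Var}(\mathbf z^\top\mathbf P\mathbf z)=2\operatorname{tr}(\mathbf P\mathbf\Gamma\mathbf P\mathbf\Gamma)+4\boldsymbol\mu^\top\mathbf P\mathbf\Gamma\mathbf P\boldsymbol\mu\le4\|\mathbf\Gamma\|\,E\|\mathbf z\|^2.$$

Each of the three quadratic forms above therefore has variance $O(d^{3/2})=o(d^2)$. It follows that

$$\mathbf a^\top\mathbf\Sigma\mathbf a'\ge\operatorname{tr}(\mathbf\Sigma^\top\mathbf W)/\sqrt{d_\ell d_m}-o_P(1).$$

The noise is independent of $(\mathbf a,\mathbf a')$, so the two mixed terms of $\mathbf y^\top\mathbf y'$ are $O_P(\sigma)$. Since $\tau\le\sigma^2\sqrt D+\sqrt2\,\sigma$ and $\sigma\sqrt L=o(\Delta)$,

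$$\sigma^2\mathbf e^\top\mathbf e'=\sigma^2\sqrt{2vD}+O_P(\sigma^2\sqrt D)\ge\tau\sqrt{2v}-o_P(\Delta).$$

Altogether $\mathbf y^\top\mathbf y'\ge(1-\eta)T_{\ell m}-o_P(\Delta)$. Let $\mathcal E$ be the event that (C.4) holds and $\mathbf y^\top\mathbf y'\ge(1+\epsilon/2)Q_\ell$. By the choice of $\eta$, we have $\Pi(\mathcal E)\to1$.

*Step 5: the second moment.* Return to the true law of the data. For $i$ from $\mathcal S_\ell$ and $j$ from $\mathcal S_m$, put $F_{ij}=(f1_{\mathcal E})(\mathbf w_i,\mathbf w_j)$. Then $EZ=(1-o(1))N_\ell N_m$.

By (C.4), $EF_{ij}^2\le(N_\ell N_m)^{1-\eta/2}$. The conditional mean $E[F_{ij}\mid\mathbf w_i]$ is at most $f_1(\mathbf w_i)$, and it vanishes unless $f_1(\mathbf w_i)\le N_\ell^{1-\eta/2}$. Hence $EF_{ij}F_{ij'}\le N_\ell^{1-\eta/2}$ for $j\ne j'$. In the same way, $EF_{ij}F_{i'j}\le N_m^{1-\eta/2}$ for $i\ne i'$. Disjoint pairs are independent, so

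$$\frac{\operatorname{Var}Z}{(N_\ell N_m)^2}\le(N_\ell N_m)^{-\eta/2}+N_\ell^{-\eta/2}+N_m^{-\eta/2}\to0.$$

Lemma C.2 with $\delta=\epsilon/2$ gives a false neighbour w.h.p. ∎

## Appendix D. Solving the Balanced Noise Free Program

**Proof of Proposition 4.2.** If $\mathbf\Sigma=0$, both sides of (10) vanish, so assume $\lambda_1>0$. Put $q=n^{-2/d}$, and for $z>\lambda_1$ let

$$G(z)=\det(z\mathbf I-\mathbf J)^{1/(2d)}=\prod_i(z^2-\lambda_i^2)^{1/(2d)}.$$

Every feasible $\mathbf C$ has $\operatorname{tr}\mathbf C=2d$ and $\det\mathbf C\ge n^{-4}=q^{2d}$. The eigenvalues of $(z\mathbf I-\mathbf J)\mathbf C$ are positive, so the inequality of arithmetic and geometric means gives

$$z-\frac{\operatorname{tr}(\mathbf\Sigma^\top\mathbf W)}d=\frac{\operatorname{tr}((z\mathbf I-\mathbf J)\mathbf C)}{2d}\ge qG(z). \tag{D.1}$$

This proves the upper bound in (10).

For the lower bound, note that $z-qG(z)\ge(1-q)z\to\infty$ as $z\to\infty$. As $z\downarrow\lambda_1$, the function $G$ vanishes like a power of $z-\lambda_1$ with exponent at most $1/2$, and $G'(z)\to\infty$. The infimum is therefore attained at some $z>\lambda_1$ with $qG'(z)=1$. For this $z$ put

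$$\mathbf C=qG(z)\,(z\mathbf I-\mathbf J)^{-1}.$$

Then $\operatorname{tr}\mathbf C=2d\,qG'(z)=2d$ and $\det\mathbf C=q^{2d}$, so $H(\mathbf C)=2\log n$.

The diagonal blocks of $(z\mathbf I-\mathbf J)^{-1}$ are $z(z^2\mathbf I-\mathbf\Sigma\mathbf\Sigma^\top)^{-1}$ and $z(z^2\mathbf I-\mathbf\Sigma^\top\mathbf\Sigma)^{-1}$, which have the same spectrum. Hence $\operatorname{tr}\mathbf C_1=\operatorname{tr}\mathbf C_2=d$. Fischer's inequality $\det\mathbf C\le\det\mathbf C_1\det\mathbf C_2$ then gives $H(\mathbf C_1)=H(\mathbf C_2)\le\log n$. Thus $(\mathbf C,0)$ is feasible, and it attains equality in (D.1). ∎
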